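# Robust Learning without Accumulation Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of recursive functions is robustly learnable if all its images under general recursive operators are learnable. Jain, Smith and Wiehagen showed that a recursively enumerable (r.e.) class with a recursive accumulation point has an infinite subclass that is robustly learnable with one mind change. They asked which r.e. classes have such a subclass.

Our main result is that no arithmetical or hyperarithmetical criterion can answer this question. For every positive bound on the number of mind changes, the index set of these classes is $\Sigma^1_1$-complete. Moreover, some r.e. class has such subclasses, but no hyperarithmetical one. For r.e. classes whose limit points are all limit recursive we give an exact criterion, in terms of genericity. Finally, the self-describing class of Bārzdiņš, which has no limit point at all, has a subclass that is robustly learnable in the limit and lies in no r.e. class. This holds even against arbitrary effective transformations of programs.

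## 1 Introduction

A learner is shown the values $f(0),f(1),\dots$ of a recursive function and responds with a sequence of programs. It **Ex**-identifies $f$ if this sequence converges to a program for $f$ [Gol67]. Every r.e. class can be learned by searching through the class. The self-describing class $\mathrm{SD}=\{f\mid f(0)\text{ is a program for }f\}$ of Bārzdiņš is learnable too, though it lies in no r.e. class. Its learnability is fragile, however: deleting $f(0)$ turns SD into the class of all recursive functions. A class is *robustly* learnable if no general recursive operator destroys its learnability. Can one tell from the shape of a class whether nontrivial robust learning is possible inside it?

Bārzdiņš conjectured that only subclasses of r.e. classes are robustly learnable. Fulk [Ful90] refuted this. Jain, Smith and Wiehagen [JSW01] then showed that the mind change and team hierarchies hold robustly. Later work separated further criteria robustly [Jai99], studied uniform robustness [CJSW04], and introduced hyperrobustness [OS02]; see [JS03] for a survey.

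The positive and negative examples in [JSW01] differ topologically. An r.e. class with a recursive accumulation point has an infinite subclass that is robustly learnable with one mind change. The class of constant functions has no infinite subclass that is robustly learnable with any bounded number of mind changes. Similarly, a self-describing class that accumulates at the zero function is robustly learnable, while the discrete class SD is not. The authors left open the problem of characterizing the r.e. classes that have an infinite robust subclass with bounded mind changes. To our knowledge, it has remained open.

Our main result, Theorem 12 with Corollary 19, shows that this property is $\Sigma^1_1$-complete. Having an accumulation point is an arithmetical property of an index, and hence no arithmetical refinement of that condition can be both necessary and sufficient. There is even an r.e. class that has infinite robust subclasses, none of which is hyperarithmetical (Corollary 20).

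We also show that the accumulation point condition can be weakened substantially. Call a function *tame* if no general recursive operator maps it to a function that is generic within some r.e. class (Definition 5). A class with an infinite robust subclass, for bounded mind changes, must have a tame limit point (Theorem 8). For an r.e. class, a tame limit point suffices if it is limit recursive, and any limit point of hyperimmune-free degree suffices (Theorem 9). This settles the problem for r.e. classes whose limit points are all limit recursive (Corollary 10). The outcome is not determined by topology. The finite approximations to an r.e. set of minimal truth-table degree contain an infinite robust subclass, while those to the halting set do not (Corollary 11). Each of these classes is just a convergent sequence.

Outside the r.e. classes, robust **Ex**-learning needs no limit point at all. SD itself has a robustly learnable subclass that lies in no r.e. class (Theorem 21). This subclass withstands all recursive operators. For such operators, the corresponding example in [JSW01] needs one mind change and contains an accumulation point of itself.

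Several ideas are taken from earlier work. The thinning argument of Proposition 4 is that of [JSW01, Theorem 35]. Lemma 7 elaborates constructions like [JSW01, Proposition 15] and the computable tree without infinite r.e. chains or antichains in [BKLSS, Theorem 6.3]; see also [CGP22]. The main construction uses a tree of labels and inconsistent images as in [JSW01, Theorem 24], together with Friedberg's $e$-states [Fri58].

Section 2 contains definitions and basic facts. Section 3 treats limit points, Section 4 proves the main result, and Section 5 deals with SD. Section 6 concludes with two open questions.

## 2 Notation and Preliminaries

For recursion theory we follow [Rog67]. $N$ is the set of natural numbers, $\varphi$ is an acceptable programming system, $W_e$ is the domain of $\varphi_e$, and $K$ is the halting set. $\mathcal R$ is the class of total recursive functions. Sets are identified with their characteristic functions.

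We write $f[n]$ for the segment $f(0)\cdots f(n-1)$, and SEG for the set of all segments. Juxtaposition denotes concatenation. Two partial functions are *inconsistent* if they differ at an argument where both are defined.

A class $\mathcal C\subseteq\mathcal R$ is *r.e.* if $\mathcal C=\{\varphi_p\mid p\in W_i\}$ for some $i$. An infinite r.e. class can be enumerated without repetitions. **NUM** consists of the subclasses of r.e. classes. The complexity of an arbitrary class $\mathcal S\subseteq\mathcal R$ means that of $\{p\mid\varphi_p\in\mathcal S\}$.

A total function $g$ is a *limit point* of $\mathcal C$ if every $g[n]$ is extended by a member of $\mathcal C$ other than $g$. As in [JSW01], an *accumulation point* is a recursive limit point. A function is *limit recursive* if it is the pointwise limit of a uniformly recursive sequence. A function $g$ is *recursively dominated* (of hyperimmune-free degree) if every total function recursive in $g$ is bounded by a recursive function.

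### 2.1 Function Identification and Operators

A machine $\mathbf M$ is a computable map from SEG to $N\cup\{?\}$ which never returns to "?" after making a conjecture. A mind change is the replacement of one conjecture by another.

**Definition 1** [Gol67, CS83] $\mathbf M$ **Ex**-*identifies* $f$ if $\mathbf M(f[n])$ converges to a program for $f$. It $\mathbf{Ex}_m$-*identifies* $f$ if, in addition, it makes at most $m$ mind changes. **Ex** and $\mathbf{Ex}_m$ also denote the collections of classes identified in these senses by a single machine.

A recursive operator is *general recursive* if it maps all total functions to total functions. By [JSW01, Proposition 7], there is an effective list $\Theta_0,\Theta_1,\dots$ of recursive operators such that every recursive operator agrees with one of them on total functions, and $\Theta_e(\sigma)$ is a finite function computable from $e$ and $\sigma\in\mathrm{SEG}$. Operators are monotone, and general recursive operators are continuous.

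**Definition 2** (a) [JSW01] A class $\mathcal S$ is $(\mathbf I,\mathbf J)$-*robust* if $\mathcal S\in\mathbf I$ and $\Theta(\mathcal S)\in\mathbf J$ for all general recursive $\Theta$.

(b) $\mathcal S$ is *boundedly robust* if for each general recursive $\Theta$ there is an $m$ with $\Theta(\mathcal S)\in\mathbf{Ex}_m$.

For $n\ge1$, every $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust class is $(\mathbf{Ex}_m,\mathbf{Ex}_n)$-robust, and every $(\mathbf{Ex}_m,\mathbf{Ex}_n)$-robust class is boundedly robust. We prove positive results for the strongest of these notions and negative results for the weakest. For $n=0$, only finite classes are robust [JSW01, Corollary 17].

### 2.2 Some Useful Propositions

**Proposition 3** [JSW01, Proposition 11 and Theorem 22]

(a) *The union of a class in $\mathbf{Ex}_0$ and a finite subclass of $\mathcal R$ is in $\mathbf{Ex}_1$.*

(b) *No infinite class of constant functions is boundedly robust.*

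**Proposition 4** *Let $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$ be infinite classes such that $\Theta_e(\mathcal C_{e+1})\in\mathbf{Ex}_0$ whenever $\Theta_e$ is general recursive. Then $\mathcal C_0$ has an infinite $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust subclass.*

PROOF. Let $\Theta_i$ be the identity on total functions. Choose distinct $f_e\in\mathcal C_{i+1+e}$ for $e\in N$. They form a subclass of $\mathcal C_{i+1}\in\mathbf{Ex}_0$, and each $\mathcal C_{e+1}$ contains almost all of them. Apply Proposition 3(a). ■

## 3 Limit Points and Robust Subclasses

We use 1-genericity relative to the closure of an r.e. class. A $\mathcal D$-*segment* is an initial segment of a member of $\mathcal D$.

**Definition 5** (a) A function $y$ is *generic for* an r.e. class $\mathcal D$ if it is a limit point of $\mathcal D$ and, for every r.e. set $W\subseteq\mathrm{SEG}$, one of the following holds:

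- some initial segment of $y$ is in $W$;
- for some $n$, no $\mathcal D$-segment extending $y[n]$ is in $W$.

(b) A total function $g$ is *tame* if there are no general recursive $\Theta$ and r.e. class $\mathcal D$ such that $\Theta(g)$ is generic for $\mathcal D$.

Two standard properties of 1-generic sets carry over.

**Proposition 6** *If $y$ is generic for $\mathcal D$, then $y$ is not recursive, and every r.e. set recursive in $y$ is recursive.*

PROOF. If $y$ were recursive, the set of segments inconsistent with $y$ would violate the definition.

Suppose an oracle machine computes an r.e. set $A$ from $y$. Let $W$ consist of the segments from which it computes the value $0$ at some member of $A$. No initial segment of $y$ is in $W$, so the second alternative holds for some $n$. Then $x\notin A$ iff the machine computes $0$ at $x$ from some $\mathcal D$-segment extending $y[n]$. Thus the complement of $A$ is r.e. ■

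The next lemma supplies infinitely many mutually independent generic functions, each with a simple approximation.

**Lemma 7** *There are $\{0,1\}$-valued functions $H^j_t$, recursive uniformly in $j$ and $t$, and functions $G^j$ with the following properties, where $Z^j=\{H^j_t\mid t\in N\}\cup\{G^j\}$.*

(a) *The functions $H^j_0,H^j_1,\dots$ are distinct and converge to $G^j$. For each $\ell$, $\{h[\ell]\mid h\in Z^j\}=\{H^j_t[\ell]\mid t\le\ell\}$.*

(b) *$G^j$ is generic for $\{H^j_t\mid t\in N\}$, and $G^j\le_{tt}K$.*

(c) *If $i\ne j$, $\Theta$ and $\Theta'$ are general recursive, and $\Theta(Z^i)$ is infinite, then $\Theta(G^i)\ne\Theta'(G^j)$.*

PROOF. Number effectively all triples $(i,j,W)$, where $i\neq j$ and $W$ is an r.e. set of pairs of segments. Call them requirements. Initially each requirement $r$ is open and has restraint $n_r=r$, and $H^j_0=0^\infty$ for all $j$.

**Stage $t$.**

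1. Look for the least open requirement $r=(i,j,W)$ with $r\le t$ for which there are $m,m',\ell\le t$ such that $\ell\geq n_r$,
$$H^i_m[n_r]=H^i_t[n_r],\qquad H^j_{m'}[n_r]=H^j_t[n_r],$$
and $(H^i_m[\ell],H^j_{m'}[\ell])$ enters $W$ within $t$ steps.
2. If there is one, it *acts*. Put $H^i_{t+1}=H^i_m[t]10^\infty$ and $H^j_{t+1}=H^j_{m'}[t]10^\infty$. Close $r$. Open every $r'>r$ and set $n_{r'}=\max(r',t)$.
3. For each $k$ not treated in step 2, put $H^k_{t+1}=H^k_t[t]10^\infty$.

**End stage $t$.**

By induction, $r$ acts at most $2^r$ times. The sequence $H^j_t(x)$, $t\in N$, starts at $0$ and first changes at stage $x$. Afterwards it changes only when some $r\le x$ acts. Hence it changes at most $2^{x+1}$ times and has a limit $G^j(x)$. Asking $K$ whether there are at least $k$ changes, for each $k\le2^{x+1}$, gives $G^j\le_{tt}K$.

The last $1$ of $H^j_{t+1}$ is at $t$, so the functions are distinct. For $t\ge\ell$ we have $H^j_{t+1}[\ell]=H^j_m[\ell]$ for some $m\le t$. This gives (a) by induction.

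Fix $r=(i,j,W)$, and let $n$ be its final restraint. Suppose $r$ acts, at stage $t$, after all smaller requirements have finished acting. All later actions preserve the first $t$ values, so

(A) $(G^i[\ell],G^j[\ell])\in W$ for some $\ell$.

Otherwise $r$ is eventually open forever without acting. Since $H^i_t[n]=G^i[n]$ and $H^j_t[n]=G^j[n]$ for large $t$, we get

(B) $(h[\ell],h'[\ell])\notin W$ whenever $\ell\ge n$, $G^i[n]\subseteq h\in Z^i$ and $G^j[n]\subseteq h'\in Z^j$.

Genericity follows by taking sets $W$ that depend only on the first component.

For (c), let $W$ consist of the pairs $(\sigma,\tau)$ with $\Theta(\sigma)$ and $\Theta'(\tau)$ inconsistent. If $\Theta(G^i)=\Theta'(G^j)$, then (A) fails. By (B) with $h'=G^j$, we have $\Theta(h)=\Theta'(G^j)$ for all $h\in Z^i$ extending $G^i[n]$. These are all but finitely many members of $Z^i$, so $\Theta(Z^i)$ is finite. ■

We now prove the necessary condition. The difficulty is that functions close to a generic point need not belong to the class for which it is generic. An auxiliary operator removes this difference.

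**Theorem 8** *Let $\mathcal S$ be infinite and boundedly robust. Then $\mathcal S$ has a limit point, and every limit point of $\mathcal S$ is tame.*

PROOF. Fix $x$ and map each $f$ to the constant function with value $f(x)$. The image of $\mathcal S$ is boundedly robust, hence finite by Proposition 3(b). So $\mathcal S$ takes finitely many values at each argument, and König's lemma gives a limit point.

Suppose $g$ is a limit point of $\mathcal S$, $\Theta$ is general recursive, and $y=\Theta(g)$ is generic for $\mathcal D$. Enumerate $\mathcal D$ without repetitions as $d_0,d_1,\dots$. Let $\rho_t$ be the shortest initial segment of $d_t$ that is not an initial segment of any earlier $d_u$. The $\rho_t$ are distinct. Define a general recursive operator $\Gamma$ by
$$\Gamma(h)(t)=\begin{cases}1,&\text{if }\rho_t\subseteq h;\\0,&\text{otherwise.}\end{cases}$$
Put $z=\Gamma(y)$. We need two facts.

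(i) *$z$ is not recursive.* For each $n$, the least $t$ with $y[n]\subseteq d_t$ satisfies $\rho_t\subseteq y$. These $t$ are unbounded, as $y$ is not recursive. Thus $y=\bigcup\{\rho_t\mid z(t)=1\}$ is recursive in $z$.

(ii) *If $h$ is total and $y[n]\subseteq h$, then for every $s$ there is a $d\in\mathcal D$ extending $y[n]$ with $\Gamma(d)[s]=\Gamma(h)[s]$.* Take $k\ge n$ with $k\ge|\rho_t|$ for all $t<s$. Let $\sigma$ be the longest $\mathcal D$-segment contained in $h[k]$, so that $y[n]\subseteq\sigma$. Let $m$ be least with $\sigma\subseteq d_m$; then $\rho_m\subseteq\sigma$. For $t<s$ we have $\rho_t\subseteq h$ iff $\rho_t\subseteq\sigma$, and this implies $\rho_t\subseteq d_m$. Conversely, suppose $\rho_t\subseteq d_m$ but $\rho_t\not\subseteq\sigma$. Then $t\le m$. Also $\sigma\subseteq\rho_t\subseteq d_t$, so $t\ge m$. This contradicts $\rho_m\subseteq\sigma$. Hence $d=d_m$ works.

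Let $\mathbf M$ identify $\Gamma(\Theta(\mathcal S))$ with a bounded number of mind changes. Every initial segment of $z$ extends to a member of this class. So there are $s_0$ and $q\in N\cup\{?\}$ with $\mathbf M(z[s])=q$ for all $s\ge s_0$.

Let $W$ consist of all $\sigma$ such that $\Gamma(\sigma)$ contains a segment $\tau\supseteq z[s_0]$ with $\mathbf M(\tau)\ne q$. No initial segment of $y$ is in $W$. Choose $n$ such that $z[s_0]\subseteq\Gamma(y[n])$ and no $\mathcal D$-segment extending $y[n]$ is in $W$.

By (ii), $\mathbf M$ converges to $q$ on $\Gamma(h)$ for every total $h\supseteq y[n]$. Thus $q$ is a program, and $\Gamma(\Theta(f))=\varphi_q$ for all $f\in\mathcal S$ sufficiently close to $g$. By continuity $z=\varphi_q$, contradicting (i). ■

Each part of the next theorem extends [JSW01, Corollary 34], which is the case of a recursive $g$.

**Theorem 9** *Let $g$ be a limit point of an r.e. class $\mathcal C$. Suppose that*

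(a) *$g$ is tame and limit recursive, or*

(b) *$g$ is recursively dominated.*

*Then $\mathcal C$ has an infinite $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust subclass.*

PROOF. We build r.e. subclasses $\mathcal C_e$ as in Proposition 4, each with limit point $g$. If $\Theta_e$ is not general recursive, put $\mathcal C_{e+1}=\mathcal C_e$. Otherwise write $\Theta=\Theta_e$ and $y=\Theta(g)$. Note that a uniformly recursive sequence of functions is in $\mathbf{Ex}_0$ if we can effectively list pairwise inconsistent initial segments of them, one for each function.

(a) Let $g=\lim_s g_s$. For each $n$, search for a member of $\mathcal C$ that differs from those already chosen and extends $g_s[n]$ for some $s\ge n$. This yields a sequence converging to $g$. Let $\mathcal C_0$ be its range.

If $\mathcal D=\Theta(\mathcal C_e)$ is finite, put $\mathcal C_{e+1}=\mathcal C_e$. Otherwise $y$ is a limit point of $\mathcal D$. By tameness there is an r.e. set $W$ that contains no initial segment of $y$, but contains a $\mathcal D$-segment extending each $y[n]$.

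Successively search for $h_i\in\mathcal C_e$ and $w_i\in W$ such that $w_i\subseteq\Theta(h_i)$ and $w_i$ is inconsistent with $w_0,\dots,w_{i-1}$. The search succeeds, because a long enough $y[n]$ is inconsistent with all the earlier segments. Put $\mathcal C_{e+1}=\{h_i\mid i\in N\}$.

(b) Put $\mathcal C_0=\mathcal C$. The class $\mathcal E=\{f\in\mathcal C_e\mid\Theta(f)\ne y\}$ is r.e.: this is clear if $y$ is recursive, and otherwise $\mathcal E=\mathcal C_e$. If $g$ is not a limit point of $\mathcal E$, then for some $n$ all members of $\mathcal C_e$ extending $g[n]$ have image $y$. Let them form $\mathcal C_{e+1}$.

Otherwise enumerate $\mathcal E$ without repetitions as $f_0,f_1,\dots$. Since $g$ is recursively dominated, there is a recursive $b$ such that, for each $n$:

- $w_n=\Theta(f_n)[b(n)]$ is inconsistent with $y$;
- some $i$ with $n\le i\le b(n)$ satisfies $g[n]\subseteq f_i$ and $y[n]\subseteq\Theta(f_i)$.

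Go through all segments $\tau$ in turn, selecting indices as follows. Let $n$ bound $|\tau|$ and the lengths of $w_u$ for all $u$ selected so far. Select the least $i\le b(n)$, if any, such that $\tau\subseteq f_i$ and $w_i$ is inconsistent with all these $w_u$.

If $\tau\subseteq g$, the second property of $b$ provides such an $i$, since $b(i)\ge i\ge n$ gives $y[n]\subseteq w_i$. Thus the selected functions form an r.e. class $\mathcal C_{e+1}$ with limit point $g$, and $\Theta(\mathcal C_{e+1})\in\mathbf{Ex}_0$. ■

**Corollary 10** *Let $m\ge0$ and $n\ge1$, and let $\mathcal C$ be an r.e. class whose limit points are all limit recursive. Then $\mathcal C$ has an infinite $(\mathbf{Ex}_m,\mathbf{Ex}_n)$-robust subclass iff it has a tame limit point. This applies to every r.e. class of $\{0,1\}$-valued functions with finitely many limit points.*

PROOF. The equivalence follows from Theorems 8 and 9. For the last assertion, take a segment extended by exactly one limit point. By compactness, a repetition-free enumeration of the members of $\mathcal C$ extending this segment converges to that point. ■

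For a nonrecursive r.e. set $A$, let $\mathrm{APP}(A)=\{A_s\mid s\in N\}$, where $A_0\subseteq A_1\subseteq\cdots$ is a recursive enumeration of $A$ by finite sets. Its only limit point is $A$.

There is a nonrecursive r.e. set $A$ of minimal truth-table degree, meaning that every set $B\le_{tt}A$ is recursive or satisfies $A\le_{tt}B$; see [FS90]. Also, every infinite recursive binary tree has a recursively dominated path [JS72].

**Corollary 11** (a) *If $A$ is an r.e. set of minimal truth-table degree, then $\mathrm{APP}(A)$ has an infinite $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust subclass.*

(b) *$\mathrm{APP}(K)$ has no infinite boundedly robust subclass.*

(c) *If $T$ is an infinite recursive binary tree without recursive paths, then $\{\sigma0^\infty\mid\sigma\in T\}$ has no accumulation point, but has an infinite $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust subclass.*

PROOF. (a) For general recursive $\Theta$, the graph of $\Theta(A)$ is truth-table reducible to $A$. So $\Theta(A)$ is recursive or computes $A$. By Proposition 6, $A$ is tame, and Theorem 9(a) applies.

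(b) By Lemma 7(b), $K$ is not tame. Apply Theorem 8.

(c) The limit points of the class are the paths of $T$. Apply Theorem 9(b). ■

## 4 The Complexity of Finding a Robust Subclass

Trees in this section are nonempty sets of finite sequences of numbers, closed under initial segments. Paths are infinite.

**Theorem 12** *From a recursive tree $T$ one can effectively obtain an r.e. class $\mathcal C_T\in\mathbf{Ex}_0$, consisting of functions of finite support with values at most $3$, such that the following hold.*

(a) *If $T$ has a path, then $\mathcal C_T$ has an infinite $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust subclass.*

(b) *If $\mathcal S\subseteq\mathcal C_T$ is infinite and boundedly robust, then $T$ has a path arithmetical in $\mathcal S$.*

PROOF. Replace $T$ by the tree of all sequences $(\langle a_0,b_0\rangle,\dots,\langle a_{n-1},b_{n-1}\rangle)$ with $(a_0,\dots,a_{n-1})\in T$. We may thus assume that each node lying on a path has infinitely many children lying on paths.

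Identify all finite sequences, called *nodes*, with numbers, effectively and so that every parent is smaller than its children. The root is $0$.

We will assign a function to each node. The functions assigned to the children of $j$ will converge to a shifted copy of $G^j$, which is not tame. This forces a robust subclass to follow a path. Along suitable paths, we make the images of the functions easy to recognize. A node achieves this by taking over the function of a descendant whenever that function is recognizable under a better set of operators.

Call a function *marked* if it has the form $\sigma30^\infty$ with $\sigma\in\{0,1,2\}^*$. The class of marked functions is in $\mathbf{Ex}_0$. A marked function is determined by any of its initial segments that contains $3$.

At each stage $s$, the *active* nodes form a finite initial segment of $N$. Each active node $j$ has a *stem* $\nu_j\in\{0,1,2\}^*$, a marked function $f_j$, and a *body*
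$$B_j=\{f_j\}\cup\{\nu_jh\mid h\in Z^j\}.$$
We choose numbers $\ell_0<\ell_1<\cdots$ such that $\ell_s$ exceeds the lengths of all stems, and the positions of $3$ in all functions, at stage $s$. Put
$$V_s=\{h[\ell_s]\mid h\in B_j,\ j\text{ active at stage }s\}.$$
By Lemma 7(a), this finite set can be computed.

Let $V$ be a set of segments of a common length $\ell$, and let $f$ be marked. We say that $e$ *isolates* $f$ in $V$ if $f[\ell]\in V$, $f[\ell]$ contains $3$, and $\Theta_e(f[\ell])$ is inconsistent with $\Theta_e(\xi)$ for every other $\xi\in V$. Define
$$w_j(f,V)=\sum\{2^{-e}\mid e\le j,\ e\text{ isolates }f\text{ in }V\}.$$

At stage $0$ only the root is active. Its stem is empty, and $f_0=30^\infty$.

**Stage $s+1$.**

1. A *move* for an active node $j$ is a pair $(k,\nu)$. Here $k$ is $j$ or an active descendant of $j$, and $\nu\in V_s$ extends $\nu_j$ and contains no $3$. With this move associate the following subset of $V_s$:
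$$V'=\{h[\ell_s]\mid h\in B_i,\ i<j\}\cup\{f_k[\ell_s],\nu\}.$$
The move is *profitable* if $w_j(f_k,V')>w_j(f_j,V_s)$.
2. If some node has a profitable move, the least such node $j$ makes one. Replace $f_j$ by $f_k$ and $\nu_j$ by $\nu$. Deactivate all nodes greater than $j$.
3. Otherwise activate the least inactive node $c$. Let $j$ be its parent and $t=\ell_s$. Put
$$\nu_c=\nu_jH^j_t[t]2,\qquad f_c=\nu_c30^\infty.$$

**End stage $s+1$.**

Let $\mathcal C_T$ consist of all functions ever assigned to nodes of $T$. It is r.e., uniformly in $T$, and it is in $\mathbf{Ex}_0$.

**Claim 13** (a) *If $s\le s'$, every member of $V_{s'}$ extends a member of $V_s$.*

(b) *If $e$ isolates $f$ in $V_s$, and $f$ is assigned to an active node at stage $s'\ge s$, then $e$ isolates $f$ in $V_{s'}$.*

(c) *Every node moves only finitely often and is eventually active forever.*

PROOF. (a) After step 2, every member of $V_{s+1}$ extends a member of $V'\subseteq V_s$. After step 3, every member of the new body extends $(\nu_jH^j_t)[\ell_s]\in V_s$.

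(b) Let $\xi\in V_{s'}$ be different from $f[\ell_{s'}]$. If $\xi$ extended $f[\ell_s]$, it would contain $3$. It would then be an initial segment of a marked function, which could only be $f$. So $\xi$ extends another member of $V_s$, and monotonicity of $\Theta_e$ applies.

(c) By (b), $w_j(f_j,V_s)$ does not decrease while $j$ stays active and does not move. The same argument, with $V'$ in place of $V_s$, shows that each move of $j$ strictly increases it. It has at most $2^{j+1}$ possible values. Once all smaller nodes are permanently active and have stopped moving, $j$ is activated if necessary and is never deactivated again. It then moves only finitely often. □

In particular, each node receives only finitely many functions. *From now on, $\nu_j$, $f_j$ and $B_j$ denote final values.*

**Claim 14** (a) *If $k$ is a proper descendant of $j$, then $\nu_k$ and $f_k$ properly extend $\nu_j$.*

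(b) *Fix $j$ and $n$. For almost all children $c$ of $j$, every stem and every function ever assigned to $c$ or its descendants extends $\nu_jG^j[n]$.*

PROOF. Suppose $c$ is activated with stem $\mu$. Until $c$ is deactivated, all stems and functions of $c$ and its active descendants extend $\mu$. This follows by induction over the stages: an activation extends the parent's stem, and a move extends a stem and takes a function from the same subtree.

Any change to the parent $j$ deactivates $c$. So the last activation of $c$ uses the final stem of $j$, which gives (a).

Almost all children of $j$ are first activated after the last change to $j$, and so late that $G^j[n]\subseteq H^j_t[t]$ for every $t$ used from then on. This gives (b). □

**Claim 15** *Part (b) of the theorem holds.*

PROOF. For $j\in T$, let $\mathcal S_j$ consist of the members of $\mathcal S$ ever assigned to $j$ or to a descendant of $j$ in $T$. The nodes $j$ with $\mathcal S_j$ infinite form a subtree $U$ of $T$. It contains the root and is arithmetical in $\mathcal S$.

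Suppose $j\in U$ has no child in $U$. Apart from finitely many functions, $\mathcal S_j$ is the union of the finite classes $\mathcal S_c$, where $c$ ranges over the children of $j$ in $T$. By Claim 14(b), for each $n$, almost all members of $\mathcal S_j$ extend $\nu_jG^j[n]$. So $\nu_jG^j$ is a limit point of $\mathcal S$. Deleting its first $|\nu_j|$ values gives $G^j$, so it is not tame. This contradicts Theorem 8.

Hence $U$ has no leaves, and its leftmost path is as required. □

For part (a), assume that $T$ has a path. By Claim 14(a), the stems along any path $P$ have a total function $g_P$ as their union.

**Claim 16** *There is a path $P$ of $T$ such that, for every general recursive $\Theta_e$ and every node $i$, $\Theta_e(g_P)$ is not a limit point of $\Theta_e(B_i)$.*

PROOF. Only pairs $(e,i)$ with $\Theta_e(B_i)$ infinite need attention. For these, the only possible limit point is $y=\Theta_e(\nu_iG^i)$. We treat the pairs one at a time, always staying on nodes that lie on a path of $T$.

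To treat $(e,i)$, first descend to such a node $j\ne i$. Apply Lemma 7(c) to the operators $h\mapsto\Theta_e(\nu_ih)$ and $h\mapsto\Theta_e(\nu_jh)$. It gives $\Theta_e(\nu_jG^j)\ne y$. So $\Theta_e(\nu_jG^j[n])$ is inconsistent with $y$ for some $n$.

Infinitely many children of $j$ lie on paths. By Claim 14(b), one of them has a stem extending $\nu_jG^j[n]$. Descending to this child ensures $\Theta_e(g_P)\ne y$. □

Fix such a $P$. Put $g=g_P$ and $\mathcal S=\{f_k\mid k\in P\}$. These functions converge to $g$ along $P$. Each takes the value $3$ and $g$ does not, so $\mathcal S$ is infinite. By Claim 13(a), $f_k[\ell_s]\in V_s$ for all $k$ and $s$. Consequently $g[\ell_s]\in V_s$ for all $s$.

Let $I_k$ be the set of $e$ that isolate $f_k$ in $V_s$ for all large $s$.

**Claim 17** *Let $\Theta_e$ be general recursive. Then either $e\in I_k$ for almost all $k\in P$, or $\Theta_e(f_k)=\Theta_e(g)$ for almost all $k\in P$.*

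PROOF. Put $u_j(k)=\sum\{2^{-a}\mid a\le j,\ a\in I_k\}$. By Claim 13(b), $u_j(k)=w_j(f_k,V_s)$ for large $s$.

Let $j,k\in P$ with $e\le j\le k$. For large $s$, the pair $(k,g[\ell_s])$ is a move for $j$ at stage $s+1$. By Claim 13(c), it is not profitable. Its associated set $V'$ is contained in $V_s$, so every operator isolating $f_k$ in $V_s$ also does so in $V'$. Hence, for large $s$,
$$u_e(k)\le w_j(f_k,V')\le u_j(j)<u_e(j)+2^{-e}.\tag{1}$$
Both $u_e(k)$ and $u_e(j)$ are multiples of $2^{-e}$, so $u_e(k)\le u_e(j)$. It follows that $u_e(k)$, and with it $I_k\cap\{0,\dots,e\}$, is eventually constant along $P$. Fix $j\in P$ with $j\ge e$ from which on it is constant.

If $e\in I_j$, the first alternative holds. Suppose $e\notin I_j$ and the second alternative fails. Put
$$Y=\{g\}\cup\bigcup_{i<j}B_i.$$
The functions $\Theta_e(f_k)$ converge to $\Theta_e(g)$ along $P$, and they differ from it for infinitely many $k$. By Claim 16, $\Theta_e(g)$ is not a limit point of $\Theta_e(Y)$. So some $k\in P$ with $k\ge j$ has $\Theta_e(f_k)\notin\Theta_e(Y)$.

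The set $Y$ is compact. Therefore, for all large $\ell$ and all $h\in Y$, $\Theta_e(h[\ell])$ is inconsistent with $\Theta_e(f_k[\ell])$. The set associated with the move $(k,g[\ell_s])$ is
$$V'=\{h[\ell_s]\mid h\in Y\}\cup\{f_k[\ell_s]\}.$$
Thus $e$ isolates $f_k$ in $V'$ for large $s$. Since $e\notin I_k$, this gives
$$w_j(f_k,V')\ge u_e(k)+2^{-e}=u_e(j)+2^{-e},$$
contradicting (1). □

**Claim 18** *If $\Theta_e$ is general recursive, then $\{\Theta_e(f_k)\mid e\in I_k\}\in\mathbf{Ex}_0$.*

PROOF. On input $h$, the machine simulates the construction and outputs "?" while searching for a stage $s$ and a marked function $f$ such that $e$ isolates $f$ in $V_s$ and $\Theta_e(f[\ell_s])\subseteq h$. On finding them, it outputs a program for $\Theta_e(f)$ and keeps it.

Let $h=\Theta_e(f_k)$ with $e\in I_k$. The search succeeds, since $f_k$ qualifies at large stages. Consider whichever $s$ and $f$ it finds. We have $f_k[\ell_s]\in V_s$. Both $\Theta_e(f_k[\ell_s])$ and $\Theta_e(f[\ell_s])$ are contained in $h$, so isolation forces $f_k[\ell_s]=f[\ell_s]$. This segment contains $3$, and hence $f=f_k$. □

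By Claims 17 and 18, each image of $\mathcal S$ under a general recursive operator is the union of a class in $\mathbf{Ex}_0$ and a finite class. By Proposition 3(a), it is in $\mathbf{Ex}_1$. Since $\mathcal S\subseteq\mathcal C_T\in\mathbf{Ex}_0$, part (a) follows. ■

We use two classical facts due to Kleene; see [Rog67, Chapter 16]. Having a path is a $\Sigma^1_1$-complete property of recursive trees, and some recursive tree has paths but no hyperarithmetical path.

**Corollary 19** *Let $m\ge0$ and $n\ge1$. The set of all $i$ such that $\{\varphi_p\mid p\in W_i\}$ is a subclass of $\mathcal R$ with an infinite $(\mathbf{Ex}_m,\mathbf{Ex}_n)$-robust subclass is $\Sigma^1_1$-complete.*

PROOF. Hardness follows from Theorem 12. For membership, note first that totality of all programs in $W_i$ is arithmetical. Now quantify existentially over $X\subseteq W_i$, and let $\mathcal S=\{\varphi_p\mid p\in X\}$. We require that $\mathcal S$ is infinite, that $\mathcal S\in\mathbf{Ex}_m$, and that for every $e$ either $\Theta_e(\mathcal S)\in\mathbf{Ex}_n$ or $\Theta_e$ is not general recursive. The very last condition is $\Sigma^1_1$, and the others are arithmetical in $X$. Finally, $\Sigma^1_1$ is closed under number quantifiers. ■

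**Corollary 20** *There is an r.e. class that has an infinite $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust subclass, but no infinite boundedly robust subclass that is hyperarithmetical.*

PROOF. Apply Theorem 12 to a recursive tree with paths but no hyperarithmetical path. ■

The hardness does not come from the difficulty of recognizing general recursive operators. For functions with values at most $3$, it suffices to consider operators total on $\{0,1,2,3\}^N$, since larger input values can be truncated. By compactness, such totality is arithmetical. Thus robustness of a given $\mathcal S\subseteq\mathcal C_T$ is arithmetical in $\mathcal S$, and the difficulty lies in finding $\mathcal S$.

## 5 A Robust Subclass of SD

By Theorem 8, an infinite boundedly robust class has a limit point. We now show that robust **Ex**-learning outside **NUM** needs none. Distinct members of SD differ at $0$, so SD has no limit point, and clearly $\mathrm{SD}\in\mathbf{Ex}_0$.

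**Theorem 21** *There is a class $\mathcal C\subseteq\mathrm{SD}$ with $\mathcal C\notin\mathbf{NUM}$ such that, for every partial recursive $\psi$,*
$$\{\varphi_{\psi(f(0))}\mid f\in\mathcal C,\ \psi(f(0))\text{ is defined}\}\cap\mathcal R\in\mathbf{Ex}.$$
*In particular, $\Theta(\mathcal C)\cap\mathcal R\in\mathbf{Ex}$ for every recursive operator $\Theta$.*

PROOF. We first label numbers with programs, in the limit, so that every infinite r.e. set receives every label.

At stage $s$, consider $r=\langle e,a\rangle=0,\dots,s$ in order. Let $r$ claim the least $k>r$ that has entered $W_e$ within $s$ steps and has not been claimed earlier in this stage, if there is one. Give this $k$ the label $\lambda_s(k)=a$. Unclaimed numbers get a fixed program for $0^\infty$.

By induction, each $r$ eventually claims a fixed number or nothing, and the former happens if $W_e$ is infinite. A number $k$ can be claimed only by $r<k$. Hence $\lambda(k)=\lim_s\lambda_s(k)$ exists, and $\lambda$ takes every value on every infinite r.e. set.

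By the recursion theorem with parameters, there is a recursive $p$ such that $f_k=\varphi_{p(k)}$ satisfies
$$f_k(0)=p(k),\qquad f_k(x+1)=\varphi_{\lambda_s(k)}(x),$$
where $s\ge x$ is least such that the computation on the right halts within $s$ steps. If $\varphi_{\lambda(k)}$ is total, then $f_k\in\mathrm{SD}$ and $f_k(x+1)=\varphi_{\lambda(k)}(x)$ for almost all $x$.

Let $\psi_0,\psi_1,\dots$ list the partial recursive functions. We define, noneffectively, infinite recursive sets $N=R_0\supseteq R_1\supseteq\cdots$. Given $R_i$, put $h_k=\varphi_{\psi_i(p(k))}$, taken to be empty if $\psi_i(p(k))$ is undefined. We choose $R_{i+1}$ so that
$$\{h_k\mid k\in R_{i+1}\}\cap\mathcal R\in\mathbf{Ex}.\tag{2}$$

Let $E$ be the r.e. set of those $k\in R_i$ for which $h_k$ is defined on $\{0,\dots,k-1\}$. If $E$ is finite, then $R_{i+1}=R_i$ satisfies (2). Otherwise take an infinite recursive $R\subseteq E$, and put $\rho_k=h_k[k]$ for $k\in R$.

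*Case 1: Some $h^*\in\mathcal R$ extends $\rho_k$ for infinitely many $k\in R$.* Put $R_{i+1}=\{k\in R\mid\rho_k\subseteq h^*\}$.

*Case 2: There is no such function.* Put $R_{i+1}=R$.

In both cases, each recursive $h$, other than $h^*$ in Case 1, extends $\rho_k$ for only finitely many $k\in R_{i+1}$.

The learner uses amalgamation, as in [JSW01, Theorem 36]. In Case 1 it outputs a fixed program for $h^*$ as long as the data agree with $h^*$. In all other situations, on $h[n]$, it computes the set $P_n$ of all $k\le n$ in $R_{i+1}$ such that $\rho_k\subseteq h[n]$ and $n$ steps of the enumeration of $h_k$ reveal no inconsistency with $h[n]$. It outputs a program, depending only on $P_n$, which on input $x$ runs all $h_k(x)$ with $k\in P_n$ and returns the first value found.

Suppose $h=h_k$ is total, $k\in R_{i+1}$, and $h$ is not $h^*$. Then $P_n$ converges to a finite set containing $k$, and $h_{k'}\subseteq h$ for every $k'$ in that set. So the final program computes $h$. This proves (2).

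Now let $a_0,a_1,\dots$ list all programs for total functions. Choose $k_i\in R_i$ with $\lambda(k_i)=a_i$, and put $\mathcal C=\{f_{k_i}\mid i\in N\}$. Each $R_{i+1}$ contains almost all of the chosen numbers. Since **Ex** is closed under adding finitely many recursive functions, (2) gives the assertion for $\psi_i$. The assertion for operators follows from the $s$-$m$-$n$ theorem.

Finally, suppose $\mathcal C$ lies in an r.e. class. Delete the first value of each member of that class, and close under finite variants. The result is an r.e. class equal to $\mathcal R$, which is impossible. Thus $\mathcal C\notin\mathbf{NUM}$. ■

For recursive operators, **Ex** cannot be replaced here by any $\mathbf{Ex}_m$. By [JSW01, Theorem 50], every infinite class in $\mathbf{Ex}_0$ is mapped by some recursive operator to a subclass of $\mathcal R$ outside $\mathbf{Ex}_m$.

## 6 Conclusions

Recursive accumulation points are sufficient for an r.e. class to have an infinite robust subclass with one mind change, but they are not necessary. When all limit points are limit recursive, tameness of one of them is the exact condition. For arbitrary r.e. classes the property is $\Sigma^1_1$-complete, and all its witnesses may lie beyond the hyperarithmetical hierarchy. Without a bound on mind changes, robust learning outside **NUM** is possible even inside SD.

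We leave two questions open. First, does every r.e. class with a tame limit point have an infinite $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust subclass? Corollary 19 does not rule this out, since the condition quantifies over arbitrary functions. Second, the learners in Theorem 21 are chosen noneffectively. Can a subclass of SD outside **NUM** be *uniformly* robustly learnable, with a learner obtained effectively from an index of the operator?
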